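# The Memory Cost of Online Privacy Accounting

Claude

*Autonomous unpublished manuscript*

## Abstract

An online privacy accountant reports the privacy parameter of a growing composition after each of up to $k$ mechanisms. The Monte Carlo accountant of Wang, Mahloujifar, Wu, Jia and Mittal does so by carrying many samples from step to step. We ask how small this state can be made. We fix $\varepsilon>0$, require relative error $\gamma$ for privacy parameters down to $\delta$, and count the bits kept between steps.

For sufficiently long streams of arbitrary mechanisms, given by their dominating pairs, $\gamma^{-1/2}$ bits are necessary and sufficient, up to factors polylogarithmic in $k/(\gamma\delta)$. For Laplace, Gaussian and generic approximate-DP mechanisms without subsampling, the answer is neither polynomial nor polylogarithmic. With $\delta$ fixed, $1/\gamma\le k\le\gamma^{-O(1)}$ and $\gamma\to0$, it is
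$$\exp\Big((1+o(1))\sqrt{2\ln\varphi\cdot\ln(1/\gamma)}\Big),\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$
For DP-SGD with noise multipliers in a fixed range, $O(\log^4(k/(\gamma\delta)))$ bits suffice. The lower bounds are unconditional and apply to randomized accountants. The upper bounds are deterministic.

## 1 Introduction

A system that uses differential privacy (DP) rarely touches its data only once. A query service answers many questions, and DP-SGD [ACG+16] takes many noisy gradient steps. The operator would like to know the privacy cost at every point along the way.

Wang et al. [WMW+23] call this task *online privacy accounting* and present it as a strength of their Monte Carlo (MC) accountant. Their accountant can keep $m$ samples of the cumulative privacy loss and add a fresh increment to each when a mechanism arrives. The same estimators drive the verifier in their estimate-verify-release (EVR) paradigm.

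**Motivation: the reused samples are a sketch.** The samples summarize the past in a form that remains usable under any future composition. This summary is large. In the worst case, the simple MC estimator needs order $1/(\gamma^2\delta)$ samples for relative error $\gamma$ at level $\delta$. Accountants based on the Fast Fourier Transform (FFT) keep a grid whose size is inversely proportional to their error in $\varepsilon$ [GLW21, GKKM22]. At the other extreme, one number summarizes any composition of Gaussian mechanisms. We know of no earlier memory lower bound for accounting, which leaves a basic question: *how much must a tight accountant remember, and does randomness help?*

We count the bits carried between steps, for fixed $\varepsilon>0$. Time and scratch space within a step are not charged. We make three contributions.

**A square-root law for arbitrary mechanisms.** For small $\gamma,\delta$ and $k\ge\gamma^{-1/2}\ln(1/\delta)$, every accountant needs $\Omega(\gamma^{-1/2}\log(1/\delta))$ bits. This holds even if each step is a subsampled randomized response. A deterministic accountant matches the bound up to polylogarithmic factors, for arbitrary dominating pairs.

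**A sharp intermediate law without subsampling.** For Laplace, Gaussian and generic approximate-DP steps, we find the optimal memory at fixed $\delta$ and polynomial stream length, including the leading constant in its exponent. It is $\exp((0.981\ldots+o(1))\sqrt{\ln(1/\gamma)})$. The lower bound holds for Laplace steps alone, and for pure-DP steps alone. Hence no summary with polylogarithmically many bits is tight for either family, whether it consists of samples, moments or Rényi divergences.

**Polylogarithmic memory for DP-SGD.** Subsampling raises the cost of randomized response from $\gamma^{-o(1)}$ to $\gamma^{-1/2}$. Gaussian noise behaves differently. If the noise multipliers lie in a fixed range, polylogarithmic memory suffices for every schedule of sampling rates and noise multipliers.

## 2 Online Privacy Accounting: a Streaming Problem

This section fixes the model and relates it to privacy verification.

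**Symbols and notations.** Throughout, $\varepsilon>0$ is fixed and constants may depend on it. We assume $\gamma\in(0,1/2]$ and $\delta\in(0,1]$. We write $x_+=\max(x,0)$, and $\langle x\rangle\in[-1/2,1/2)$ denotes $x$ reduced modulo $1$.

**Steps and privacy curves.** A *step* is a pair of distributions $(P,Q)$, the dominating pair of a mechanism [ZDW22]. The *loss* of an outcome $o$ is $\ln(P(o)/Q(o))$. The privacy loss random variable (PRV) $Y$ is the loss of $o\sim P$, and
$$\delta_Y(x)=\mathbb E(1-e^{x-Y})_+=\int(P-e^xQ)_+ .$$
Composition takes products of pairs, so it adds independent PRVs. As in [WMW+23], the target after $i$ steps is $\delta_i=\delta_{Y_1+\dots+Y_i}(\varepsilon)$. Moving one step's distributions by at most $\zeta$ in total variation changes each $\delta_i$ by at most $(1+e^\varepsilon)\zeta$. This justifies the rounding of steps below.

**Definition 1 (Online accountant).** A *$(\gamma,\delta)$-accountant* knows $\varepsilon,\gamma,\delta,k$ and reads at most $k$ steps, once and in order. After step $i$ it outputs $\hat\delta_i$. For every fixed stream and every $i$,
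$$\Pr\big[\,|\hat\delta_i-\delta_i|\le\gamma\max(\delta_i,\delta)\,\big]\ge0.9 .$$
Its *memory* is the largest number of bits it carries from one step to the next. The step counter and a read-only random tape are free.

**Standard steps.** We use the following families.

- *Randomized response* $\mathrm{RR}(a)$ has $P=(e^a,1)/(1+e^a)$ and $Q=(1,e^a)/(1+e^a)$.
- The *generic $(a,\delta')$ step* reveals its input with probability $\delta'$ and otherwise runs $\mathrm{RR}(a)$. It is the worst case among $(a,\delta')$-DP mechanisms [KOV15].
- $\mathrm{Lap}(a)$ consists of two unit-scale Laplace distributions whose centers differ by $a$.
- A *Gaussian step* is $(\mathcal N(\mu,1),\mathcal N(0,1))$.

*Poisson subsampling* at rate $q\in[0,1]$ turns $(P,Q)$ into $((1-q)Q+qP,\,Q)$.

**Remark 2 (Consequences for DP verifiers).** A deterministic accountant gives an error-free verifier for EVR. Accepting when $\hat\delta_i\le(1+\gamma)\delta$ accepts every $\delta_i\le\delta$ and rejects every $\delta_i>\delta(1+\gamma)/(1-\gamma)$.

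Conversely, suppose an online verifier receives a threshold $\delta^{\rm est}\ge\gamma\delta$ only at query time, and separates $\delta_i\le\delta^{\rm est}$ from $\delta_i\ge(1+\gamma)\delta^{\rm est}$ with probability $0.9$. Query $O(\log(1/(\gamma\delta)))$ independent copies on a geometric grid of thresholds and take majorities. This gives an $(O(\gamma),\delta)$-accountant, so our lower bounds apply to such verifiers up to a logarithmic factor.

## 3 Accounting for Arbitrary Mechanisms

We begin with steps of unrestricted form. The accountant only needs the probabilities, under $P$ and under $Q$, that the loss falls in given intervals.

**Theorem 3.**

**(a)** There is $c_0>0$ such that for $\gamma,\delta\le c_0$ and $k\ge\gamma^{-1/2}\ln(1/\delta)$, every $(\gamma,\delta)$-accountant has memory $\Omega(\gamma^{-1/2}\log(1/\delta))$. This holds even if all steps are Poisson subsampled randomized responses.

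**(b)** For arbitrary steps, there is a deterministic $(\gamma,\delta)$-accountant with memory $O\big(\gamma^{-1/2}\log^{9/2}(k/(\gamma\delta))\big)$.

**Encoding bits in the privacy curve (Overview).** A step with one rare outcome puts a kink in the privacy curve, and the position of the kink stores a bit. One further step lets us evaluate the curve near a chosen position. A second difference then reads the bit.

**Preventing errors from accumulating (Overview).** Merging outcomes of similar loss compresses a pair to about $\gamma^{-1/2}$ outcomes. A stream requires order $k$ compressions, and adding their error bounds would cost a factor $\sqrt k$ in memory. We avoid this by making each compression most accurate near the median loss. An anti-concentration inequality then shows that, at each scale, all the errors together exceed the bound for one compression by only a logarithmic factor. Appendix B contains both proofs.

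## 4 Accounting without Subsampling

We now restrict the stream to standard steps. This includes the optimal composition problem of Murtagh and Vadhan [MV16]. Let
$$\Phi(\alpha)=\sqrt{2\ln\varphi\cdot\ln(1/\alpha)},\qquad\varphi=(1+\sqrt5)/2 .$$

**Theorem 4.**

**(a)** For streams of Laplace, Gaussian and generic steps with arbitrary parameters, there is a deterministic $(\gamma,\delta)$-accountant with memory $e^{(1+o(1))\Phi(\gamma\delta)}\log(2k)$ as $\gamma\delta\to0$.

**(b)** For $k\ge1/\gamma$ and any $\delta$, every $(\gamma,\delta)$-accountant has memory at least $e^{(1-o(1))\Phi(\gamma)}$ as $\gamma\to0$. This holds if all steps are randomized responses, and also if all steps are Laplace.

The exponents match when $\delta$ is fixed and $1/\gamma\le k\le\gamma^{-O(1)}$.

**Where the golden ratio comes from (Overview).** For randomized response, the Fourier transform of the composition is essentially $\prod_i\cos(a_it)$. It matters only at frequencies $t$ where nearly all the $a_it$ are close to multiples of $\pi$. With $n$ steps, the typical phase error must be about $n^{-1/2}$.

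For these phase errors to span $r$ dimensions, the frequencies must reach about $n^{r/2}$. The privacy curve gives frequency $t$ weight $t^{-2}$. A moment of degree $D$ of the phase errors therefore moves the curve by about $n^{-(D+2r)/2}$. There are about $\binom{D+r}{r}$ such moments. Since $\varphi^{-1}+\varphi^{-2}=1$, the binomial theorem gives
$$\binom{D+r}{r}\le\varphi^{D+2r},\tag{1}$$
which is sharp in the exponent when $D/r\to\varphi$. Storing the steps and storing the moments cost the same when $\ln n\approx\Phi(\gamma)$. Appendix C turns this heuristic into an algorithm and a matching construction.

## 5 Accounting for DP-SGD

A step of DP-SGD is the pair $\big((1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2),\ \mathcal N(0,\sigma^2)\big)$.

**Theorem 5.** Fix $0<\sigma_-\le\sigma_+<\infty$. For streams of such steps with $q_i\in[0,1]$ and $\sigma_i\in[\sigma_-,\sigma_+]$, there is a deterministic $(\gamma,\delta)$-accountant with memory $O(\log^4(k/(\gamma\delta)))$. The constant depends on $\sigma_\pm$.

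The transform of such a step is analytic in its parameters, uniformly over all frequencies. Thus the arithmetic structure behind Theorem 4(b) does not arise. The proof is in Appendix D.

## 6 Conclusion & Limitations

We determined the memory of online accounting up to polylogarithmic factors for arbitrary mechanisms, and up to lower-order terms in the exponent for standard mechanisms at fixed $\delta$. In both cases deterministic accountants attain the randomized lower bound to that precision.

**Limitations.** Our results concern stored state and make no claim about running time. They are asymptotic, and we report no experiments. Theorem 4 leaves a gap when $\log(1/\delta)$ is comparable to $\log(1/\gamma)$ or larger. We do not claim that the exponent $4$ in Theorem 5 is optimal.

## Appendix A. Extended Related Work

**Numerical accounting.** Ghazi et al. [GKKM22] compose hierarchically and obtain memory polylogarithmic in $k$ for self-composition of a broad class of mechanisms. Their guarantee allows an additive error in $\varepsilon$, and their grid is linear in its inverse. Feng, Liu and Liu [FLL24] approximate the total variation distance of product distributions by repeatedly merging outcomes of similar likelihood ratio. Their tables have size about $k/\gamma$. These two works are the closest to Theorem 3(b), which uses the same merging operation in the binary scheme of [BS80].

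Doroshenko et al. [DGK+22] introduced the connect-the-dots discretization. Feldman and Shenfeld [FS26] report numerical evidence that it gives an inverse square-root dependence on the accuracy for random allocation. The exponent $1/2$ is also the classical entropy exponent of univariate convex functions [Bro76]. Theorem 3(a) realizes it with two-outcome steps.

**Transform methods.** Accounting through characteristic functions and contour integrals appears in [ZDW22, AAC+22]. Lemma 9 is a discretized formula of that kind. Murtagh and Vadhan [MV16] showed that exact optimal composition is #P-complete and gave a polynomial-time approximation.

**Sums of independent variables.** Summarizing a sum by moments, and matching them only where its Fourier transform is large, are ideas from [DP15, DKS16]. Our use of subset sums follows the study of large spectra and inverse Littlewood–Offord theory [Cha02, TV09]. Lemma 6 is a relative-error form of the Kolmogorov–Rogozin argument [Rog61], proved with the chain method of [Erd45, Lub66].

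## Appendix B. Proofs for Arbitrary Mechanisms

### B.1 Proof of Theorem 3(a)

We use the indexing bound [KNR99]. If Alice holds $b\in\{0,1\}^n$, Bob holds $i$, and Bob recovers $b_i$ with probability at least $2/3$ from one message, then the message has $\Omega(n)$ bits, even with shared randomness.

Let $c$ be a small constant, on which the implied constants below do not depend. Set
$$K=\lfloor c/\sqrt\gamma\rfloor,\quad J=\lfloor\tfrac14\log_2(1/\delta)\rfloor,\quad n=JK,\quad h=\varepsilon/(8n).$$
For small $c_0$ we have $K\ge1$, $h\le1$ and $n+1\le k$.

**Alice's steps.** Put $\lambda_j=\delta^{1/2}2^{-j/K}/K$ and $w_j=\varepsilon/2+(2j+b_j)h$. Step $j$ has two outcomes, with losses $-\lambda_j$ and $w_j-\lambda_j$. The second outcome, called a *jump*, has $P$-probability
$$p_j=\frac{1-e^{-\lambda_j}}{1-e^{-w_j}}=\Theta(\lambda_j).$$
This choice makes the $Q$-probabilities sum to one. Since $0<Q(\text{jump})<p_j<1/2$, the step is a subsampled $\mathrm{RR}(a)$ with $1/(1+e^a)=Q(\text{jump})$. Note that
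$$\sum_jp_j=O(\delta^{1/2}),\qquad\Omega(\delta^{3/4}/K)\le p_j\le O(\delta^{1/2}/K).$$
Let $Y$ be the total PRV. Alice sends the accountant's state.

**Bob's queries.** For $z=e^x$ with $0<x<\varepsilon$, appending $\mathrm{RR}(\varepsilon-x)$ gives
$$f(z):=(1+ze^{-\varepsilon})\,\delta_{n+1}=\mathbb E(1-ze^{-Y})_++\mathbb E(ze^{-\varepsilon}-e^{\varepsilon-Y})_+ .$$
Let $x_0=\varepsilon/2+(2i+1)h-\sum_j\lambda_j$ and $z_0=e^{x_0}$. Bob runs three continuations of the state to estimate
$$\Gamma=f(z_0(1-h/4))-2f(z_0)+f(z_0(1+h/4)).$$
For a fixed value of $Y$, each integrand is convex and piecewise linear in $z$, with one kink. That value therefore contributes between $0$ and $O(h)$ to $\Gamma$, times its probability. It contributes $0$ unless it is within $h/2$ of $x_0$ or of $2\varepsilon-x_0$.

If $b_i=1$, a lone jump at step $i$ gives $Y=x_0$. Hence $\Gamma\ge p_ih/8$.

If $b_i=0$, reaching either window takes at least two jumps. For each nonempty set of jumps, only $O(1)$ choices of one further jump land in a window. Adding jump $j$ multiplies the probability by at most $2p_j$. Hence
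$$\Gamma=O\Big(h\max_jp_j\sum_jp_j\Big)=O(\delta^{1/4}p_ih).$$

**Accuracy.** Two or more jumps occur with probability $O(\delta)$. At the three query points,
$$f=O\Big(\sum_{j\ge i}p_j(j-i+1)h+\delta\Big)=O(p_iK^2h+\delta).$$
With probability at least $0.7$, all three answers are accurate. Bob's error is then $O(\gamma p_iK^2h+\gamma\delta)=O(c^2p_ih)$, because $\gamma K^2\le c^2$ and $J\delta^{1/4}=O(1)$. For small $c$ and $c_0$ he recovers $b_i$. The state therefore has $\Omega(n)$ bits. ∎

### B.2 A Relative Anti-Concentration Bound

For a random variable $Z$ with median $0$, define
$$\psi_Z(y)=\min\big\{\mathbb E(Z-y)_+,\ |y|\Pr[|Z|\ge|y|]\big\}.$$

**Lemma 6.** Let $Z_1,\dots,Z_n$ be independent, with median $0$ and $|Z_j|\le A$. For $x\in\mathbb R$, put $S=\sum_jZ_j$, $G=\mathbb E(S-x)_+$ and $y_j=x-S+Z_j$. For all $u>0$ and $\ell\ge1$,
$$\sum_j\mathbb E\big[\psi_{Z_j}(y_j)\,\mathbf 1\{u\le|y_j|<2u\}\big]=O(\ell G+nAe^{-\ell}).$$

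*Proof.* Let $T_j=\Pr[|Z_j|\ge u]$ and $T=\sum_jT_j$, so $uT\le nA$. Since $Z_j$ is independent of $y_j$ and $\Pr[Z_j\ge0]\ge1/2$,
$$\mathbb E(-y_j)_+\le2G.\tag2$$

*Case $T\le400\ell$.* If $y_j\le-u$, then $\psi_{Z_j}(y_j)\le T_j(-y_j)_+$. By (2), these terms total at most $2TG$.

For $y_j\ge u$, use the first expression in $\psi$. Here $(Z_j-y_j)_+=(S-x)_+$ is at most $A$ and vanishes unless $Z_j\ge u$. These terms total at most $\mathbb E[N\min\{(S-x)_+,A\}]$, where $N=\#\{j:Z_j\ge u\}$. The Chernoff bound gives $\Pr[N>2400\ell]\le e^{-\ell}$, which proves this case.

*Case $T>400\ell$.* On the given range, $\psi_{Z_j}\le2uT_j$. It suffices to prove
$$\Pr[|y_j|<2u]\le O\big(\ell G/(uT)\big)+3e^{-\ell}.\tag3$$

Generate each $Z_i$ by drawing $\xi$ uniformly from $(0,1/2)$ and choosing between its $\xi$-quantile and $(1-\xi)$-quantile with a fair coin. Call $i$ *wide* if these quantiles differ by at least $u$. One is nonpositive and the other nonnegative, so $i$ is wide with probability at least $T_i$. By the Chernoff bound, the number $\nu$ of wide indices other than $j$ is at least $T/4$, except with probability $e^{-\ell}$.

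Condition on the quantiles, with $\nu\ge T/4$, on the coins of the non-wide indices, and on a uniformly random ordering of the $\nu$ wide indices. Generate the remaining coins by giving the upper quantile to the first $R\sim\mathrm{Bin}(\nu,1/2)$ of them. Then $-y_j=s_R$ for a fixed sequence with $s_{m+1}\ge s_m+u$.

At most four indices $m$ have $|s_m|<2u$. Also $|R-\nu/2|\le\sqrt{\ell\nu}$, except with probability $2e^{-2\ell}$. Consider $m$ with $|s_m|<2u$ and $|m-\nu/2|\le\sqrt{\ell\nu}$, and let $b=\lfloor\sqrt{\nu/\ell}\rfloor\ge10$. Between $m$ and $m+b\le0.7\nu$, consecutive binomial probabilities have ratio at least $e^{-O(\sqrt{\ell/\nu})}$. Thus $\Pr[R=m+i]=\Omega(\Pr[R=m])$ for $0\le i\le b$. As $s_{m+i}\ge(i-2)u$,
$$\mathbb E(s_R)_+=\Omega(ub^2)\Pr[R=m]=\Omega(uT/\ell)\Pr[R=m].$$
Sum over $m$, remove the conditioning, and apply (2). This gives (3). ∎

### B.3 Proof of Theorem 3(b)

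Let $1/\zeta=\lceil(k/(\gamma\delta))^C\rceil$, $\ell=\ln(1/\zeta)$ and $\beta=c\sqrt{\gamma/\ell^3}$, with $C$ large and $c$ small.

**Merging outcomes.** Suppose $(P,Q)$ is composed with $(P',Q')$, and we merge the outcomes of $(P,Q)$ whose loss lies in an interval $I$. For each outcome $o'$ of the second pair, the contribution to the curve at $\varepsilon$ falls by
$$\min\Big\{\int_I\big(PP'(o')-e^\varepsilon QQ'(o')\big)_+,\ \int_I\big(e^\varepsilon QQ'(o')-PP'(o')\big)_+\Big\}.$$
Let $X'$ be the loss of $o'$. This quantity vanishes unless $\varepsilon-X'\in I$. Bounding the second integral with $1-e^{-y}\le y$ shows that the total decrease is at most
$$e^\varepsilon\,|I|\,Q(I)\Pr_{Q'}[\varepsilon-X'\in I].\tag4$$
The decrease is also at most $\min\{P(I),e^\varepsilon Q(I)\}$.

**Rounding.** Call a finite pair *rounded* if all its probabilities are positive multiples of $\zeta^3$. Its losses then lie in $[-3\ell,3\ell]$. A pair with at most $\zeta^{-2}$ outcomes can be rounded at cost $O(\zeta)$ in total variation.

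For an incoming step, we first merge the losses above $\ell$, those below $-\ell$, and those in each cell of a $\zeta$-grid in between. We then round. By the bounds above, this changes each $\delta_i$ by $O(\zeta)$.

**Reduction.** Consider a finite pair with losses in $[-6\ell,6\ell]$. Let $Z$ be its loss *under $Q$*, minus a median. Choose breakpoints in $[-12\ell,12\ell]$, including $0$ and both endpoints, so that each of
$$|y|+\zeta,\qquad\Pr[Z>y]+\zeta,\qquad\Pr[Z<y]+\zeta,\qquad\mathbb E(Z-y)_++\zeta$$
varies by a factor of at most $1+\beta$ on every open interval between consecutive breakpoints. These functions are monotone on each side of $0$ and take values in $[\zeta,O(\ell)]$. Hence $O(\ell/\beta)$ breakpoints suffice.

The *cells* are the breakpoints and the open intervals. To *reduce* the pair is to merge the outcomes in each cell. A merged outcome stays in its cell. Put $w(y)=|I|\Pr[Z\in I]$ if $y$ lies in an open cell $I$, and $w(y)=0$ otherwise.

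**Lemma 7.** If $Z'$ gives every cell the same probability as $Z$, then $Z'$ has median $0$ and $w(y)\le2\beta^2\psi_{Z'}(y)+O(\ell\zeta)$ for all $y$.

*Proof.* The median is preserved because $0$ is a breakpoint. For $y\in I=(a,b)$, the construction gives
$$|I|\le\beta(|y|+\zeta),\qquad\Pr[Z\in I]\le\beta\big(\min\{\Pr[Z\ge b],\Pr[Z\le a]\}+\zeta\big).$$
The minimum is at most $\Pr[|Z'|\ge|y|]$. This proves the bound for the second expression in $\psi_{Z'}$.

Next,
$$|I|\Pr[Z\ge b]\le\mathbb E(Z-a)_+-\mathbb E(Z-b)_+\le\beta\big(\mathbb E(Z-y)_++\zeta\big),$$
so $w(y)\le\beta^2\,\mathbb E(Z-y)_++O(\ell\zeta)$. Finally, $\Pr[Z>v]+\zeta\le(1+\beta)(\Pr[Z'>v]+\zeta)$ for all $v$. Integrating over $[y,12\ell]$ gives $\mathbb E(Z-y)_+\le2\,\mathbb E(Z'-y)_++O(\ell\zeta)$. ∎

**Lemma 8.** Consider a product of at most $k$ finite pairs, each with losses in $[-6\ell,6\ell]$, whose curve has value $v$ at $\varepsilon$. Reducing any subset of the factors lowers $v$ by at most $O(\beta^2\ell^2v+k\ell^2\zeta)$.

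*Proof.* Reduce each selected factor independently with probability $p$, and let $g(p)$ be the expected value of the curve at $\varepsilon$. Let $Z_j$ be the loss under $Q$ of the randomly reduced factor $j$, minus its original median $m_j$. Put $x=\varepsilon-\sum_jm_j$. In the notation of Lemma 6,
$$g(p)=e^\varepsilon\,\mathbb E(e^{S-x}-1)_+\ge e^\varepsilon G.$$
The quantity $-g'(p)$ is the sum, over selected $j$, of the expected decrease caused by reducing factor $j$. By (4) and Lemma 7,
$$0\le-g'(p)\le e^\varepsilon\sum_j\mathbb E\,w_j(y_j)\le2e^\varepsilon\beta^2\sum_j\mathbb E\,\psi_{Z_j}(y_j)+O(k\ell\zeta).$$
Here $\psi_{Z_j}(y)\le\zeta$ for $|y|<\zeta$, and $\psi_{Z_j}(y)=0$ for $|y|>12\ell$. Apply Lemma 6 on each of the $O(\ell)$ dyadic scales in between. This gives $-g'(p)=O(\beta^2\ell^2g(p)+k\ell^2\zeta)$. Integrate, using $g(p)\le v$. ∎

**The accountant.** Each incoming step is preprocessed as above, then reduced and rounded, and becomes a block of size one. Whenever two stored blocks have the same size, replace them by their product, reduced and rounded. Output the curve of the product of the stored blocks at $\varepsilon$.

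At any time, this product arises from the preprocessed stream in $O(\ell)$ rounds, one for each block size. Each round is an application of Lemma 8 followed by rounding. The total error is $O(\beta^2\ell^3\delta_i+k\ell^3\zeta)$, which is at most $\gamma\max(\delta_i,\delta)$ by the choice of $c$ and $C$. There are $O(\ell)$ blocks, each with $O(\ell/\beta)$ outcomes of $O(\ell)$ bits. The memory is $O(\ell^{9/2}/\sqrt\gamma)$. ∎

## Appendix C. Proofs for Mechanisms without Subsampling

### C.1 A Quadrature Formula

Define $\Psi_Y(t)=\mathbb E\,e^{(\mathrm it-1/2)Y}$, where $Y=\infty$ contributes $0$. This transform is multiplicative under composition, and $|\Psi_Y(t)|\le\Psi_Y(0)\le1$. Direct calculation shows that $\mathrm{RR}(a)$ and $\mathrm{Lap}(a)$ have transform
$$c(a)\Big(\cos at+\eta\,\frac{\sin at}{2t}\Big).\tag5$$
For randomized response, $\eta=0$ and $c(a)=1/\cosh(a/2)$. For Laplace, $\eta=1$ and $c(a)=e^{-a/2}$. A generic step has the extra factor $1-\delta'$. A Gaussian step has transform $e^{-\mu^2(t^2+1/4)/2}$.

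For small $\alpha$, put $L=\ln(1/\alpha)$, $\Lambda=4L$ and $t_u=\pi u/\Lambda$. Let $\mathcal U$ be the set of odd positive integers below $U=\lceil\alpha^{-2}\rceil$.

**Lemma 9.** For every PRV $Y$,
$$1-\delta_Y(\varepsilon)=\frac{2e^{\varepsilon/2}}{\Lambda}\sum_{u\in\mathcal U}\frac{\operatorname{Re}\big(e^{-\mathrm i\varepsilon t_u}\Psi_Y(t_u)\big)}{t_u^2+1/4}+O(L\alpha^2).$$

*Proof.* For every real $x$,
$$\mathbb E\big[e^{-Y/2}e^{-|Y-x|/2}\big]=e^{-x/2}(1-\delta_Y(x))\le e^{-|x|/2},\tag6$$
since $1-\delta_Y(x)=\mathbb E\min(1,e^{x-Y})$ and $\mathbb Ee^{-Y}\le1$. Computing Fourier coefficients gives the absolutely convergent expansion
$$\sum_{m\in\mathbb Z}(-1)^me^{-|y+m\Lambda|/2}=\frac1\Lambda\sum_{u\text{ odd}}\frac{e^{\mathrm it_uy}}{t_u^2+1/4}.$$
Set $y=Y-\varepsilon$, multiply by $e^{-Y/2}$, and take expectations. By (6), the terms with $m\ne0$ total $O(\alpha^2)$. The terms with $|u|\ge U$ total $O(\Lambda/U)$. ∎

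Thus, for small $\alpha$, we obtain $\delta_Y(\varepsilon)$ within $\alpha$ from any estimates satisfying
$$\sum_{u\in\mathcal U}u^{-2}\,|\hat\Psi(t_u)-\Psi_Y(t_u)|=O(\alpha/L^2).\tag7$$

### C.2 Proof of Theorem 4(a)

Take $\alpha=\gamma\delta$. If a step has $\Psi(0)\le\alpha^2$, then (6) allows us to output $1$ from then on. We may therefore assume that all $a$, $\mu^2$ and $-\ln(1-\delta')$ are $O(L)$.

Round each $x=a/\Lambda$ to a multiple of $1/N$, where $N=\lceil k/\alpha^2\rceil$. This costs $O(L\alpha^2)$ in total. Keep $\sum\mu^2$, $\sum\ln(1-\delta')$ and $\sum\ln c(a)$ to precision $\alpha^7$, using $O(\log N)$ bits. The resulting error in each $\Psi(t_u)$ is $O(\alpha^2)$.

We treat the randomized responses and the Laplace steps separately and multiply the estimates. It suffices to achieve (7) for one family. At $t_u$, formula (5) becomes
$$c(a)(-1)^{ux-\langle ux\rangle}E_u(\langle ux\rangle),\qquad E_u(z)=\cos\pi z+\eta\frac{\sin\pi z}{2t_u}.$$
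Its modulus is at most
$$e^{|\cos at_u|-1}\le e^{-4\langle ux\rangle^2}.\tag8$$
The first bound follows from $y\le e^{y-1}$. For Laplace, apply this to $y=|\cos at_u|+a/2$, using $|\sin at|/(2t)\le a/2$.

**Heavy and light steps.** Put $\rho=e^{-\Phi(\alpha)/2}$. The accountant stores a list $H$ of *heavy* parameters, which determines the set
$$W=\Big\{u\in\mathcal U:\sum_{x\in H}\langle ux\rangle^2\le L\Big\}.$$
An arriving $x$ is added to $H$ if $|\langle ux\rangle|>\rho$ for some $u\in W$. Otherwise it is *light*. Since $W$ only shrinks, every light $x$ satisfies $|\langle ux\rangle|\le\rho$ on $W$ at all later times.

Let $w=\lceil2\log_2U\rceil=O(L)$. Since $2^w>wU$, any list of $w$ elements of $\mathcal U$ has two different sublists with the same sum. It therefore satisfies a nontrivial relation
$$\sum_lb_lu_l=0,\qquad b_l\in\{-1,0,1\}.\tag9$$

**Lemma 10.** At all times, $|H|=O(L^4/\rho^2)$.

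*Proof.* The $i$-th heavy parameter $x_i$ has a witness $u_i$ with $|\langle u_ix_i\rangle|>\rho$ and $\sum_{l<i}\langle u_ix_l\rangle^2\le L$. Hence at most $Lw^2/\rho^2$ indices $l<i$ have $|\langle u_ix_l\rangle|>\rho/w$.

Suppose $|H|\ge w(1+Lw^2/\rho^2)$. Repeatedly select the last remaining index and discard those earlier indices. This produces $w$ indices such that $|\langle u_ix_l\rangle|\le\rho/w$ whenever $l<i$ are both selected. Apply (9) to their witnesses, and let $l$ be the first index with $b_l\ne0$. Multiplying by $x_l$ and reducing modulo $1$ gives $|\langle u_lx_l\rangle|\le(w-1)\rho/w$, a contradiction. ∎

**Moments.** Let $W_j=W\cap[2^j,2^{j+1})$, $\omega_j=|W_j|4^{-j}$ and $\kappa=L^2\rho$. Let $D_j$ be the least integer $D\ge2$ with
$$\kappa^{D-1}\omega_j\le\alpha/L^8.$$
Then $D_j=O(\sqrt L)$, and $D_j$ never increases over time. We will maintain the exact values
$$m_d(u)=\sum_{x\text{ light}}\langle ux\rangle^d\qquad(u\in W_j,\ 1\le d\le D_j).$$

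These values suffice. If $u\notin W$ or $m_2(u)>L$, estimate $\Psi(t_u)$ by $0$. By (8), the error is at most $\alpha^4$.

Otherwise, evaluate the heavy factors directly. Recover the sign of the light factors from $m_1(u)$ and the sum of the light parameters, which we also store. Replace $\ln E_u$ by its Taylor polynomial of degree $D_j$, whose sum over the light steps is determined by the $m_d(u)$.

Since $t_u\ge\pi/(4L)$, the function $\ln E_u$ is analytic and bounded by $1$ on $|z|\le L^{-2}$. By Cauchy's estimates, the remainder at $|z|\le\rho$ is at most $2L^4|z|^2\kappa^{D_j-1}$. The total remainder is at most $2L^5\kappa^{D_j-1}=o(1)$, so the relative error in $\Psi(t_u)$ is $O(L^5\kappa^{D_j-1})$. Summing with weights $u^{-2}$ over the $O(L)$ bands gives (7).

It remains to store the moments. Define the integer vector $f(x)=\big((N\langle ux\rangle)^d\big)$, indexed by the pairs $(u,d)$ above.

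**Lemma 11.** At all times, the vectors $f(x)$ of the light steps span a real space of dimension at most $e^{(1+o(1))\Phi(\alpha)}$.

*Proof.* Fix a nonempty band $W_j$. For $u\in W_j$, let $\xi(u)=(\langle ux\rangle)_{x\text{ light}}$, and let $r$ be the rank of these vectors. For integers $b_l$ with $\sum_l|b_l|<1/\rho$,
$$\sum_lb_lu_l=0\quad\Longrightarrow\quad\sum_lb_l\xi(u_l)=0,\tag{10}$$
because each coordinate of the second sum is an integer of absolute value less than $1$. With (9), this gives $r<w$.

Choose $u_1,\dots,u_r\in W_j$ so that the $\xi(u_l)$ span a parallelepiped of maximum volume. By Cramer's rule, every $\xi(u)$ has coordinates in $[-1,1]$ in this basis. Let $M=\lfloor1/(4w\rho)\rfloor$, so $M\ge1/\kappa$ for small $\alpha$. The integers
$$u+3\sum_lb_lu_l,\qquad u\in W_j,\quad b\in\{0,\dots,M-1\}^r,$$
are distinct. Indeed, by (10), an equality would give $\xi(u)-\xi(u')=3\sum_l(b'_l-b_l)\xi(u_l)$. Comparing coordinates forces $b=b'$, and then $u=u'$.

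These integers lie in $[1,2^{j+1}/\rho]$. Hence $|W_j|M^r\le2^{j+1}/\rho$, and
$$\omega_j\le(|W_j|2^{-j})^2\le4\rho^{-2}\kappa^{2r}.$$
If $D_j>2$, its minimality gives $\alpha/L^8<4\rho^{-2}\kappa^{D_j+2r-2}$. Therefore
$$D_j+2r\le(1+o(1))\frac{L}{\ln(1/\rho)}=(1+o(1))\frac{\Phi(\alpha)}{\ln\varphi}.$$

The part of $f(x)$ in band $j$ is a fixed linear function of the monomials of degree at most $D_j$ in $\langle u_1x\rangle,\dots,\langle u_rx\rangle$. Its rank is at most $\binom{D_j+r}{r}$. This is $O(L^2)$ if $D_j=2$, and at most $e^{(1+o(1))\Phi(\alpha)}$ by (1) otherwise. Sum over the $O(L)$ bands. ∎

Fix a prime $p$ between $2kN^L$ and $4kN^L$. The residue of $\sum_{x\text{ light}}f(x)$ modulo $p$ determines every $m_d(u)$. Represent this residue as a combination of vectors $f(x)$ of light steps that are linearly independent over $\mathbb F_p$. Store only their parameters and coefficients.

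A new light step is appended with coefficient $1$. A new heavy step only deletes coordinates. After either change, eliminate linear dependencies. Rank over $\mathbb F_p$ is at most rank over $\mathbb R$, so Lemma 11 bounds the length of the list. Each entry takes $O(L\log N)$ bits. Together with Lemma 10 and $\rho^{-2}=e^{\Phi(\alpha)}$, this proves the claim. ∎

### C.3 Proof of Theorem 4(b)

Fix one of the two families. Let $D$ be large and even, and put $r=\lfloor D/\varphi\rfloor$. Let $V$ be the set of vectors in $\mathbb Z_{\ge0}^r$ with coordinate sum $D$, and let $n=|V|$. Stirling's formula gives
$$\ln n=(D+2r)\ln\varphi+O(\log D).$$
Put $B=\lceil D^4\sqrt n\rceil$. Choose distinct primes $p_1,\dots,p_r\in[B,2B]$, which exist by the prime number theorem. For $v\in V$, define
$$a_v=\frac1n\sum_j\frac{v_j}{p_j}.$$
For $A\subseteq V$, let $Y_A$ and $\Psi_A$ be the PRV and transform of the composition of the steps with parameters $a_v$, $v\in A$. Then $|Y_A|\le\sum_va_v\le D/B\le\varepsilon/4$.

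**Lemma 12.** For $A\ne A'$, there is $t$ with $1\le t\le B^re^{O(D)}$ and $|\Psi_A(t)-\Psi_{A'}(t)|\ge B^{-D}D^{-O(D)}$.

*Proof.* Put $\sigma_v=\mathbf 1_A(v)-\mathbf 1_{A'}(v)$ and $h(x)=\sum_v\sigma_v(v\cdot x)^D$.

*The polynomial $h$ is nonzero.* Otherwise, comparing coefficients shows that $\sum_v\sigma_vR(v)=0$ for every homogeneous polynomial $R$ of degree $D$. For $v^*\in V$, take
$$R(v)=\prod_j\ \prod_{0\le i<v^*_j}\Big(v_j-\frac iD\sum_lv_l\Big).$$
This vanishes on all of $V$ except $v^*$. Thus every $\sigma_{v^*}$ would be $0$, a contradiction.

*Choosing a frequency.* Some monomial $x^e$ of $h$ has a nonzero integer coefficient. The mixed finite difference of order $e$ of $b\mapsto h(b_1/p_1,\dots,b_r/p_r)$ at $0$ then has modulus at least $(2B)^{-D}$. The coefficients of this difference operator have absolute sum $2^D$. So some integer vector $0\le b\le e$ has $|h(b_1/p_1,\dots,b_r/p_r)|\ge(4B)^{-D}$.

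Put $\theta_v=2\pi\sum_jv_jb_j/p_j$ and $\bar\theta=2\pi D^2/B$. Then
$$0\le\theta_v\le\bar\theta,\qquad\Big|\sum_v\sigma_v\theta_v^D\Big|\ge B^{-D}.\tag{11}$$
Let $\Pi=\prod_jp_j$. By the Chinese remainder theorem, some $u\in[\Pi,2\Pi)$ satisfies $u\equiv b_j\pmod{p_j}$ for all $j$. With $t_0=2\pi nu$, we have $a_vt_0\equiv\theta_v\pmod{2\pi}$.

*Interpolation.* Define
$$F(s)=\sum_v\sigma_v\Big[\ln c(a_v)+\ln\Big(\cos s\theta_v+\eta\frac{\sin s\theta_v}{2st_0}\Big)\Big].$$
On the complex disc $|s|\le1/\bar\theta$, each cosine is within $0.55$ of $1$ and each sine term has modulus at most $1/t_0$. So $F$ is analytic and $O(n)$ there. Up to a constant, it differs from $\sum_v\sigma_v\ln\cos s\theta_v$ by $O(n/t_0)$.

The coefficient of $z^D$ in $\ln\cos z$ has modulus at least $1/D!$, because the odd derivatives of $\tan$ at $0$ are positive integers. By (11) and Cauchy's estimates, the coefficient of $s^D$ in $F$ has modulus at least
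$$\frac{B^{-D}}{D!}-O\Big(\frac{n\bar\theta^D}{t_0}\Big)\ge\frac{B^{-D}}{2\,D!}.$$
The last inequality uses $t_0\ge B^r=e^{\Omega(D^2)}$.

At $s=1,\dots,2D$, the function $F$ differs from its Taylor polynomial of degree $2D-1$ by $O(n(2D\bar\theta)^{2D})\le B^{-2D}D^{O(D)}$. The Lagrange basis polynomials for these nodes have coefficients of size at most $D^{O(D)}$. Since $B^D=e^{\Omega(D^2)}$, some node satisfies
$$|F(s)|\ge B^{-D}D^{-O(D)}.$$

At this node, (5) gives $F(s)=\ln\Psi_A(st_0)-\ln\Psi_{A'}(st_0)$. Both transforms are at least $1/2$, because $\sum_v(s\theta_v)^2$, $\sum_va_v$ and $n/t_0$ all tend to $0$. Their difference therefore has modulus at least $|F(s)|/2$. Finally, $st_0\le8\pi Dn(2B)^r=B^re^{O(D)}$. ∎

**From transforms to answers.** At $y\ge0$, the curves of $\mathrm{RR}(a)$ and $\mathrm{Lap}(a)$ are $(1-e^{y-a})_+/(1+e^{-a})$ and $(1-e^{(y-a)/2})_+$. Append to $A$ one step of the chosen family with parameter $\varepsilon-x$, where $|x|\le\varepsilon/2$. The resulting target is a known factor in $[1/2,1]$ times
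$$g_A(x)=\mathbb E\big(1-e^{\lambda(x-Y_A)}\big)_+,$$
where $\lambda=1$ for randomized response and $\lambda=1/2$ for Laplace.

For smooth compactly supported $f$, integration gives
$$\lambda\,\mathbb Ef(Y_A)=\int g_A(x)\big(f''(x)+\lambda f'(x)\big)\,dx.$$
Take $f(x)=\chi(x)e^{(\mathrm it-1/2)x}$, where $\chi$ is a fixed smooth function equal to $1$ on $[-\varepsilon/4,\varepsilon/4]$ and supported in $[-\varepsilon/2,\varepsilon/2]$. Then $\int|f''+\lambda f'|=O(t^2)$. By Lemma 12, there is a constant $C$ such that all $A\ne A'$ satisfy
$$\sup_{|x|\le\varepsilon/2}|g_A(x)-g_{A'}(x)|\ge\Delta_D:=B^{-D-2r}D^{-CD}.$$
Moreover,
$$\ln(1/\Delta_D)=(1+o(1))\frac{(D+2r)\ln n}{2}=(1+o(1))\frac{(\ln n)^2}{2\ln\varphi}.$$
Choose the largest even $D$ with $\Delta_D\ge10\gamma$. Then $\ln n=(1+o(1))\Phi(\gamma)$, and in particular $n+1\le k$.

**Decoding.** Feed the steps of $A$ to $O(\log(1/\gamma))$ independent copies of an accountant with memory $S$. Continue each copy at every point of a $\gamma$-grid of $[-\varepsilon/2,\varepsilon/2]$, and take medians. With probability at least $1/2$, this gives $g_A$ within $2\gamma$ on the whole grid.

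The functions $g_A$ are $1$-Lipschitz, so any two differ by at least $8\gamma$ at some grid point. Thus the states, the counter $|A|$ and the random tapes determine $A$ with probability at least $1/2$. For some fixed tapes, at least $2^{n-1}$ sets are decoded correctly. Consequently
$$O(S\log(1/\gamma))+\log_2(n+1)\ge n-1,$$
which gives $S\ge e^{(1-o(1))\Phi(\gamma)}$. ∎

## Appendix D. Proof for DP-SGD

Let $\alpha$ be the minimum of $\gamma\delta$ and a small constant. Put $\ell=\ln(k/\alpha)$, and let $C$ be large. Moving every $q_i$ into $[e^{-2\ell},1-e^{-2\ell}]$ costs $O(\alpha^2)$.

Put $\mu=1/\sigma$ and $b=\ln\frac q{1-q}-\mu^2/2$, so $|b|=O(\ell)$. Under $Q$, the likelihood ratio is $(1-q)(1+e^X)$ with $X\sim\mathcal N(b,\mu^2)$. Hence the step's transform is $\Psi(0)\chi_t(b,\mu)$, where
$$\chi_t(b,\mu)=\frac{\mathbb E(1+e^X)^{1/2+\mathrm it}}{\mathbb E(1+e^X)^{1/2}},\qquad|\chi_t|\le1.$$

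**Uniform analyticity.** Fix a real center $(b_0,\mu_0)$ with $\mu_0\in[1/\sigma_+,1/\sigma_-]$. Divide the numerator and denominator by $(1+e^{b_0})^{1/2}$. Both integrands then have modulus between $e^{-|X-b_0|/2}$ and $e^{|X-b_0|/2}$, for every real $t$. In particular, the denominator at the center is bounded below by a positive constant.

Near the center, the Gaussian density is a holomorphic function of $(b,\mu)$ with values in $L^1(e^{|x-b_0|/2}dx)$. Its continuity is uniform over centers, by translation invariance in $b_0$ and compactness in $\mu_0$. So there is a constant $R>0$, independent of $t$ and of the center, with the following property. On the complex polydisc of radius $R$, the function $\chi_t$ is holomorphic and within $1/8$ of its central value.

**The accountant.** Partition the parameter range into $O(\ell)$ rectangles with sides at most $R/2$. For each rectangle, with center $(b_0,\mu_0)$, store its first $\lceil C\ell\rceil$ steps and the power sums
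$$\sum_i\Big(\frac{b_i-b_0}R\Big)^d\Big(\frac{\mu_i-\mu_0}R\Big)^e,\qquad0\le d,e\le C\ell,$$
over all its steps. Also store $\sum_i\ln\Psi_i(0)$, whose terms are $O(1)$. Keeping every quantity to precision $e^{-C\ell}$ takes $O(\ell^4)$ bits.

Fix $t$. We recover the product of the $\chi_t(b_i,\mu_i)$ over one rectangle in one of three ways.

1. If all its steps are stored, evaluate the product directly. By Cauchy's estimates, $\chi_t$ is Lipschitz uniformly in $t$, so the stored precision suffices.
2. Otherwise, if $|\chi_t(b_0,\mu_0)|<1/2$, the product has modulus at most $(5/8)^{C\ell}$. Estimate it by $0$.
3. Otherwise, $\ln(\chi_t/\chi_t(b_0,\mu_0))$ is holomorphic and bounded by $1$ on the polydisc. Its Taylor series, evaluated through the stored power sums, gives the logarithm of the product within $k\,e^{-\Omega(C\ell)}$.

For large $C$, we obtain the transform of the composition within $\alpha^2$ at every real $t$. This implies (7), and Lemma 9 completes the proof of Theorem 5. ∎
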